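# Sequential Sensing with Arbitrary Model Mismatch: The Exact Price in Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the power that sequential sensing needs when the assumed signal model may be wrong by any amount. In particular, a scheme is given an assumed covariance matrix $\widehat\Sigma$, must recover *every* $x\in\mathbb R^n$ to precision $\varepsilon$ with probability $p$, and is charged its expected power under $\mathcal N(0,\widehat\Sigma)$. Let $L=\ln\frac1{1-p}$. We show that the minimum power is the value of an explicit water-filling program, up to a factor $1+O(\sqrt{\ln L/L})$ that is uniform in $n$, $\widehat\Sigma$ and $\varepsilon$. For a strong signal of rank $s\ll n$ in noise of variance $\sigma^2$, the value is asymptotically $(s+\sqrt{2nL})^2\sigma^2/\varepsilon^2$. It is attained by measuring along the eigenvectors of $\widehat\Sigma$ and then making one adaptive measurement, which certifies the error. Non-adaptive measurements can require more than $4.6$ times as much power.

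## I. Introduction

A statistical model of a signal tells a sensor where to spend its power. Info-Greedy Sensing [1], for example, measures a Gaussian signal along the leading eigenvectors of its covariance matrix and stops once the posterior covariance is small. This stopping rule depends only on the model. If the signal has a large component in a direction that the model considers empty, the algorithm returns a wrong answer without warning.

Earlier work on this difficulty falls into three groups.

1. *Assuming that the mismatch is small.* Song, Xie and Pokutta [2], [3] bound the additional power needed when the true covariance $\Sigma$ has rank $s$ and $\|\Sigma-\widehat\Sigma\|\le4^{-(s+1)}\varepsilon^2/\chi_n^2(p)$.
2. *Validating an estimate by random measurements.* This gives stopping rules for compressed sensing [4], [5] and certificates for low-rank matrix recovery that are optimal up to logarithmic factors [6]. For detecting a vector, random designs already achieve the optimal rate [7]. Its norm can be estimated with power $O(nL/\varepsilon^2)$ [8].
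3. *Building confidence sets that are valid everywhere and small under a model.* This criterion goes back to Pratt [9]. For a fixed orthogonal design, the possible radii are studied in [10], [11].

In this paper we ask for the least power that a scheme must spend when the model is right, if it must remain accurate however wrong the model is. To our knowledge this quantity has not been studied. Our results are:

1. a formula for it, with the sharp leading constant, for every $\widehat\Sigma$ and every dimension;
2. an algorithm attaining the formula that, under the model, typically makes just one adaptive measurement;
3. closed forms for low-rank and for white models;
4. a proof that adaptivity is necessary.

For exactly low-rank models, the order $(s^2+nL)/\varepsilon^2$ is what one would expect from adding the norm estimator of [8] to Info-Greedy Sensing. The constant, the treatment of general spectra and the matching converse are new. For general spectra even the order is different: a white model can require power of order $n^{5/3}L^{1/3}/\varepsilon^2$.

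We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semi-definite order, and $\chi^2_n(p)$ for the chi-squared quantile. The symbols $\mathbb P_x,\mathbb E_x$ refer to a fixed signal, and $\mathbb P_\Sigma,\mathbb E_\Sigma$ to $x\sim\mathcal N(0,\Sigma)$. Absolute constants are denoted by $A,A_1,A_2$.

## II. Problem setup

A scheme observes
$$y_k=a_k^\intercal x+w_k,\qquad k=1,\dots,K,$$
with independent noise $w_k\sim\mathcal N(0,\sigma^2)$. Each $a_k$ may depend on earlier outcomes and on a random seed. The stopping time $K$ is almost surely finite for every $x$. The scheme returns an estimate $\hat x$, and its total power is $P=\sum_k\|a_k\|^2$.

All powers scale with $\sigma^2$, so we set $\sigma=1$. We work in an eigenbasis of the assumed covariance, so that $\widehat\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$. Throughout,
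$$L=\ln\frac1{1-p},\qquad\eta=\sqrt{\frac{\ln L}{L}}.$$

Call a scheme *robust* if $\mathbb P_x(\|\hat x-x\|\le\varepsilon)\ge p$ for every $x\in\mathbb R^n$. We wish to find
$$P_{\rm robust}=\inf\{\mathbb E_{\widehat\Sigma}[P]:\text{the scheme is robust}\}.$$

The answer uses the following function. For $\lambda\ge0$ and $0<\theta\le\beta$, let $\rho\in(0,1]$ be the unique solution of
$$\frac{(1-\rho)^2}{1+\rho\lambda\beta}=1-\frac\theta\beta,\tag{1}$$
and put
$$\psi_\lambda(\beta,\theta)=\frac{\rho\lambda\beta}{1+\lambda\beta}+\ln(1+\rho\lambda\beta).$$
Define
$$V(L)=\min\Big\{\sum_{i=1}^n\beta_i:\ 0<\theta\le\min_i\beta_i,\quad\theta\varepsilon^2-\sum_{i=1}^n\psi_{\lambda_i}(\beta_i,\theta)\ge2L\Big\},\tag{2}$$
and write $V=V(L)$. For a point $(\beta,\theta)$ of this program, $\rho_i$ denotes the solution of (1) in coordinate $i$. We also set $v_i=1+\lambda_i\beta_i$ and $u_i=\lambda_i\beta_i/v_i$.

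**Algorithm 1 (sensing with a check measurement).** Set $P_\infty=4n(n+L)/\varepsilon^2$ and $L_r=2^r(1+100\eta)L$. For $r=0,1,\dots$, as long as $(L_r/L)V\le P_\infty$, perform the following round with fresh measurements.

1. Take a minimizer $(\beta,\theta)$ for $V(L_r)$, and set $\beta_0=\eta V(L_r)$.
2. Measure $y_i=\sqrt{\beta_i}\,x_i+w_i$ for $i=1,\dots,n$.
3. Compute $z_i=\sqrt{\beta_i}\,y_i/v_i$, the posterior mean $m_i=\lambda_iz_i$, and the check direction $f_i=\rho_iz_i$.
4. Measure $y_0=\sqrt{\beta_0}\,f^\intercal x/\|f\|+w_0$, and compute
$$U=\frac{2\|f\|y_0}{\sqrt{\beta_0}}-f^\intercal m+\frac{\|f\|^2}{\beta_0}.$$
5. If $U\le\sum_i\rho_iu_i+2(L_r-L-r-2)$, return $\hat x=m$.

If no round returns, measure each coordinate with power $P_\infty/n$ and return the least-squares estimate from these last measurements.

## III. Performance bounds

### A. Minimum power

The following theorem shows that (2) is the minimum power and that Algorithm 1 attains it.

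**Theorem 1.** *There are absolute constants $A$ and $L_*$ such that the following hold for all $n$, all $\widehat\Sigma\succeq0$, all $\varepsilon>0$ and all $L\ge L_*$.*

*(a) Algorithm 1 is robust and never uses more than $4P_\infty$ power. If $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\widehat\Sigma+V^{-1}I$, then it stops after $n+1$ measurements with probability at least $1-4/L$, and*
$$\mathbb E_\Sigma[P]\le(1+A\eta)V.$$

*(b) If a scheme satisfies $\mathbb P_\Sigma(\|\hat x-x\|\le\varepsilon)\ge p$ for every diagonal $\Sigma\succeq\widehat\Sigma$, then*
$$\mathbb P_{\widehat\Sigma}\big(P\ge(1-A\eta)V\big)\ge1-1/L.$$

*Consequently $P_{\rm robust}=(1+O(\eta))V$, uniformly in $n$, $\widehat\Sigma$ and $\varepsilon$.*

Part (a) rests on an identity that holds for every fixed signal:
$$\mathbb E_x\exp\Big(\frac{\theta\|x-m\|^2-T}{2}\Big)=\prod_{i=1}^n(1+\rho_i\lambda_i\beta_i)^{1/2},\qquad T=f^\intercal(2x-m).\tag{3}$$
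It bounds the squared error, with an exponential tail, by a quantity that is *linear* in $x$. One further measurement can therefore evaluate the bound. The identity plays a role similar to Stein's unbiased risk estimate [12].

Part (b) uses a change of measure, as is customary in sequential design since Chernoff [13]. The difficulty is that the worst true covariance depends on the measurement vectors, which are random and need not be eigenvectors. We construct a curve of covariance matrices that contains a suitable choice for every realized design. We then cover the curve by a number of points that does not depend on $n$.

**Remark 1.** The converse uses only errors in the eigenvalues, the special case considered in [2, Remark 3]. To first order, protection against these errors costs as much as protection against all signals.

**Remark 2.** For fixed $\theta$, program (2) is convex and separable (Lemma 1). Its solution equalizes $\mu=-\partial_\beta\psi_{\lambda_i}$ over the coordinates with $\lambda_i>0$. It is thus a water-filling with two parameters: a level $\mu$, and a floor $\theta$ below which no direction's power may fall.

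### B. Low-rank and white models

**Corollary 1.** *(i) If $\widehat\Sigma$ has rank $s$, then*
$$\frac{\big(s+\sqrt{(2n-s)L}\big)^2}{\varepsilon^2}-\sum_{i\le s}\frac1{\lambda_i}\ \le\ V\ \le\ \frac{\big(s+\sqrt{2nL}\big)^2}{\varepsilon^2}.\tag{4}$$
*Hence, if $L\to\infty$, $s=o(n)$ and $\varepsilon^2\sum_{i\le s}\lambda_i^{-1}=o(s^2+nL)$, then*
$$P_{\rm robust}\sim(s+\sqrt{2nL})^2/\varepsilon^2.$$

*(ii) If $\widehat\Sigma=(\varepsilon^2/n)I$, $L\to\infty$ and $L=o(n)$, then*
$$P_{\rm robust}\sim(2L)^{1/3}n^{5/3}/\varepsilon^2.$$

**Remark 3.** For a strong rank-$s$ model, the allocation in [2] spends about $s\chi_n^2(p)/\varepsilon^2\ge sn/\varepsilon^2$ even without mismatch. When $L\ll s\ll n$, Algorithm 1 spends a vanishing fraction of this, and its precision requires no assumption on the mismatch. Its power bound tolerates a mismatch of $\varepsilon^2/(s+\sqrt{2nL})^2$, with no exponential dependence on $s$.

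**Remark 4.** A scheme that trusts a rank-$s$ model may replace $\chi_n^2$ by $\chi_s^2$ and spend about $s^2/\varepsilon^2$ when $L\ll s$. Relative to this, robustness is free to first order if $s\gg\sqrt{nL}$, and it dominates the cost if $s\ll\sqrt{nL}$. In case (ii), trusting the model costs $n(\chi^2_n(p)-n)/\varepsilon^2=O(n^{3/2}\sqrt L/\varepsilon^2)$. The price of robustness there is of larger order than both this cost and $nL/\varepsilon^2$.

### C. Necessity of adaptivity

Call a scheme *non-adaptive* if $a_1,a_2,\dots$ depend only on the random seed. Its stopping time and its estimate may still depend on the outcomes. Let
$$\tau=\max_{t>0}\frac1t\Big[\ln(1+t)-\frac t{1+t}\Big]\approx0.2162.$$

**Theorem 2.** *Let $\widehat\Sigma$ have rank $s$, and suppose that $L\to\infty$, $L=o(n)$ and $s^2=o(nL)$. Then $P_{\rm robust}\sim2nL/\varepsilon^2$, while every robust non-adaptive scheme has*
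$$\mathbb E_{\widehat\Sigma}[P]\ge(\tau^{-1}-o(1))\,P_{\rm robust},\qquad\tau^{-1}\approx4.62.$$

Thus one adaptive measurement, which carries a vanishing share of the power, reduces the total by a constant factor. This is consistent with [7], where adaptivity is shown not to improve the *rate* of detection. Lower bounds for non-adaptive designs based on Gaussian priors also appear in [8], [14].

## IV. Numerical example

The table evaluates (4) for $n=10^6$, $L=50$ and large nonzero eigenvalues, in units of $\sigma^2/\varepsilon^2$. The two sides of (4) agree to the digits shown. Ignoring the model costs about $n^2=10^{12}$.

| Rank $s$ | Trusting the model, $s^2$ | Robust, $V$ | Allocation of [2], $sn$ |
|---|---|---|---|
| $10^3$ | $10^6$ | $1.2\times10^8$ | $10^9$ |
| $10^4$ | $10^8$ | $4.0\times10^8$ | $10^{10}$ |
| $10^5$ | $10^{10}$ | $1.2\times10^{10}$ | $10^{11}$ |

These entries are leading terms, not simulations. Our constants $A$ and $L_*$ are not optimized and are too large to control the remainder at this value of $L$.

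## V. Discussion

Theorem 1 is sharp as $p\to1$, however the dimension and the spectrum vary with $p$. It does not give the exact constant at a fixed confidence level. We have also counted only power. A round of Algorithm 1 makes $n+1$ measurements, and the best trade-off between power and the number of measurements remains open.

## Appendix A. Backgrounds

We use the following standard facts.

**(B1)** (Anderson [15].) If $h$ is a centered Gaussian vector, then $\mathbb P(\|h-a\|>\varepsilon)\ge\mathbb P(\|h\|>\varepsilon)$ for every $a$.

**(B2)** If $Y\sim\mathcal N(x,\gamma)$ and $a\gamma<1$, then
$$\mathbb Ee^{aY^2/2}=(1-a\gamma)^{-1/2}\exp\frac{ax^2}{2(1-a\gamma)}.$$
If $(Y,Y')$ is centered Gaussian with covariance matrix $\Gamma$, then $\mathbb Ee^{tYY'}=(1-2t\Gamma_{12}-t^2\det\Gamma)^{-1/2}$ whenever the expression in parentheses is positive.

**(B3)** If $h$ is centered Gaussian and $\mathbb E\|h\|^2\le M$, then $\mathbb P(\|h\|^2>tM)\le\sqrt2e^{-t/4}$. Indeed, Jensen's inequality gives $\mathbb Ee^{\|h\|^2/(4M)}\le\sqrt2$.

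**(B4)** On positive definite matrices, $\ln\det$ is concave, and $X^{-1}-Y^{-1}\succeq-Y^{-1}(X-Y)Y^{-1}$.

## Appendix B. Proofs

We begin with a single coordinate. Fix $\lambda>0$. For $0<\theta<\beta$, define
$$c=\frac{\lambda}{1+\lambda\beta},\qquad\nu=\frac\lambda{1-\rho},\qquad\Delta=\nu-\lambda,\qquad d=c+\Delta,$$
$$b=\frac1\lambda-\frac1\nu,\qquad\mu=\Delta-bc^2,\qquad g=\frac{\Delta^2}\nu.$$
Here $c$ is the assumed posterior variance, and $\nu$ will be the true eigenvalue in the converse.

**Lemma 1.** *(i) We have*
$$\theta=\frac1c-\frac1d-b,\qquad\psi=b(\lambda-c)+\ln\frac{\lambda d}{c\nu},\qquad\mu=\theta c^2+\frac{\Delta^2}d.$$
*In particular, $\theta c^2\le\mu$ and $g\le\mu$.*

*(ii) In the variables $(\beta,\theta)$, we have $\partial_\theta\psi=d$ and $\partial_\beta\psi=-\mu$. Moreover,*
$$\theta d-\psi=\Delta\beta-\ln(1+\rho\lambda\beta)\ge\rho^2\lambda\beta,\tag{5}$$
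$$-\ln\Big(1-\frac\theta{\beta+1/\lambda}\Big)\le\psi\le-\ln\Big(1-\frac\theta\beta\Big).\tag{6}$$

*(iii) The pair $(\theta,\mu)$ is a smooth coordinate system with range $(0,\infty)^2$. In these coordinates $\beta$ increases from $0$ to $\infty$ with $\theta$, and*
$$0<-\mu\,\partial_\mu\beta\le\theta\,\partial_\theta\beta,\qquad0\le\partial_\mu g\le1,\qquad0\le-\theta\,\partial_\theta g\le2\mu\,\partial_\mu g.$$
*In particular, $\psi$ is convex in $\beta$ for fixed $\theta$.*

*Proof.* The pair $(c,\Delta)$ ranges over $(0,\lambda)\times(0,\infty)$. Since $\beta=1/c-1/\lambda$ and $\rho=\Delta/\nu$, we have $1+\rho\lambda\beta=\lambda d/(c\nu)$. Equation (1) then reads $\beta-\theta=1/d-1/\nu$, and (i) follows by substitution.

Along any smooth curve,
$$\dot\beta=-\dot c/c^2,\qquad\dot\theta=-\alpha_1\dot c+\alpha_2\dot\Delta,\qquad\dot\mu=-\alpha_3\dot c+\alpha_4\dot\Delta,$$
with the positive coefficients
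$$\alpha_1=c^{-2}-d^{-2},\quad\alpha_2=d^{-2}-\nu^{-2},\quad\alpha_3=2bc,\quad\alpha_4=1-c^2/\nu^2.$$
Differentiating the formula for $\psi$ gives
$$\dot\psi=(1/d-1/c-b)\dot c+d\alpha_2\dot\Delta=d\,\dot\theta-\mu\dot\beta.$$
Since $\beta-\theta\le1/d\le\beta-\theta+1/\lambda$, integration from $\theta=0$ gives (6). Also $\theta d-b(\lambda-c)=\Delta\beta=\rho\lambda\beta/(1-\rho)$, which gives (5).

For (iii), use $c\le d\le\nu$ and $c\le\lambda$ to obtain
$$\frac{\alpha_3}{\alpha_1}=\frac{2c^3d^2}{(c+d)\lambda\nu}\le2c^2,\qquad\frac{\alpha_2\alpha_3}{\alpha_1}=\frac{2c^3(\lambda-c)(\nu+d)}{(c+d)\lambda\nu^3}\le\frac{\lambda^2-c^2}{\nu^2}.$$
Hence $\mathcal D=\alpha_1\alpha_4-\alpha_2\alpha_3\ge\alpha_1(1-\lambda^2/\nu^2)>0$, and
$$\mathcal D\dot c=\alpha_2\dot\mu-\alpha_4\dot\theta,\qquad\mathcal D\dot\Delta=\alpha_1\dot\mu-\alpha_3\dot\theta.$$
For fixed $\mu>0$, each $c\in(0,\lambda)$ determines exactly one $\Delta$, which lies in $[\mu,\mu+\lambda]$. As $c$ increases, $\theta$ decreases strictly from $\infty$ to $0$. This proves the claim about coordinates.

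The bounds for $g$ follow from $\dot g=(1-\lambda^2/\nu^2)\dot\Delta$ and $\theta\alpha_3/\alpha_1\le2\theta c^2\le2\mu$. The bound for $\beta$ is equivalent to $\mu\alpha_2\le\theta\alpha_4$. This holds because
$$\mu=\Delta\Big(1-\frac{c^2}{\lambda\nu}\Big)\le\Delta\alpha_4,\qquad\theta-\Delta\alpha_2=\frac{\Delta^2}{cd^2}-\frac{\Delta^2}{\lambda\nu^2}\ge0.\qquad∎$$

**Lemma 2.** *The minimum in (2) is attained and is lower semicontinuous in $(\lambda_i)$. It is at least $2nL/\varepsilon^2$ and satisfies the upper bound in (4). Furthermore:*

*(i) $V(kL)\le kV(L)$ for $k\ge1$.*

*(ii) If $\sum_i\beta_i=V(L)$ and $0<\theta\le\min_i\beta_i$, then $\theta\varepsilon^2-\sum_i\psi_i\le2L$.*

*(iii) A minimizer satisfies $\rho_i\beta_i\le\theta$ and $\sum_i\rho_i^2u_i\le2L$. If $\widehat\Sigma\succ0$, it also satisfies $\sum_id_i=\varepsilon^2$.*

*Proof.* Let $s$ be the rank of $\widehat\Sigma$ and put $t=\sqrt{2L/n}$. Take $\theta=(2L+st)/\varepsilon^2$, with $\beta_i=\theta(1+1/t)$ for $i\le s$ and $\beta_i=\theta$ otherwise. By (6) and $\psi_0=0$, this point is feasible. Its power is $(s+\sqrt{2nL})^2/\varepsilon^2$. Every feasible point has $\beta_i\ge\theta\ge2L/\varepsilon^2$. Compactness and the joint continuity of $\psi$ give the remaining opening claims.

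(i) Replacing $(\beta,\theta)$ by $(k\beta,k\theta)$ does not increase the solution $\rho$ of (1). The expression defining $\psi$ increases in $\rho$. For fixed $\rho$, it is concave in $\beta$ and vanishes at $\beta=0$. Hence $\psi(k\beta,k\theta)\le k\psi(\beta,\theta)$.

(ii) Otherwise a slightly smaller multiple of $(\beta,\theta)$ would be feasible.

(iii) By (1), $\theta/\beta_i\ge1-(1-\rho_i)^2\ge\rho_i$. By (ii), the minimizer's $\theta$ maximizes $\theta\varepsilon^2-\sum_i\psi_i$ for the given $\beta$, and the maximum is $2L$. The derivative of this function is $\varepsilon^2-\sum_{i\le s}d_i$, and $d_i\to\infty$ as $\theta\uparrow\beta_i$. So $\theta<\beta_i$ for $i\le s$, and $\sum_{i\le s}d_i\le\varepsilon^2$, with equality if $s=n$. Now (5) gives $2L\ge\sum_{i\le s}(\theta d_i-\psi_i)\ge\sum_i\rho_i^2u_i$. ∎

**Lemma 3.** *Identity (3) holds for every $x$, and it remains true with $U$ in place of $T$.*

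*Proof.* The expectation in (3) factors over coordinates, so we drop the index.

If $\lambda=0$, then $m=0$, $T=2\rho x(\beta x+\sqrt\beta w)$ and $\theta=\beta(2\rho-\rho^2)$. Thus $\mathbb E_xe^{-T/2}=e^{-\theta x^2/2}$, as required.

If $\lambda>0$, then $T=(\rho/\lambda)[x^2-(x-m)^2]$. Equation (1) gives $\theta+\rho/\lambda=av^2$, where $a=\rho/[\lambda(1+\rho\lambda\beta)]$. Hence
$$\theta(x-m)^2-T=aY^2-\rho x^2/\lambda,\qquad Y=v(x-m)\sim\mathcal N(x,\lambda^2\beta).$$
Since $1-a\lambda^2\beta=(1+\rho\lambda\beta)^{-1}$, (B2) gives (3).

Finally,
$$U=T+2\|f\|w_0/\sqrt{\beta_0}+\|f\|^2/\beta_0,\tag{7}$$
so $e^{-(U-T)/2}$ has conditional mean one given $y_1,\dots,y_n$. ∎

The next lemma reverses the Chernoff bound for a Gaussian norm, uniformly in the dimension.

**Lemma 4.** *Let $h\sim\mathcal N(0,C)$ with $C\succ0$, and let $q=\mathbb P(\|h\|>\varepsilon)$.*

*(i) If $\operatorname{tr}C\ge\varepsilon^2$, then $q\ge1/60$.*

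*(ii) Suppose that $\theta>0$, $D=(C^{-1}-\theta I)^{-1}\succ0$ and $\operatorname{tr}D=\varepsilon^2$. Put $R=\theta\varepsilon^2+\ln\det(I-\theta C)$. Then $-2\ln q\le R+A_1\sqrt{R+1}$.*

*Proof.* Let $X=\sum_i\omega_i(\xi_i^2-1)$, with independent standard normal $\xi_i$ and $\omega_i>0$. Put $\varsigma^2=\sum_i\omega_i^2$. Then $\mathbb EX^2=2\varsigma^2$ and $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/15$. Since $\mathbb EX=0$, Cauchy–Schwarz shows that each sign of $X$ has probability at least $1/60$. This proves (i). Chebyshev's inequality then gives
$$\mathbb P(0<X\le16\varsigma)\ge\tfrac1{120},\qquad\mathbb P(-16\varsigma\le X\le0)\ge\tfrac1{120}.\tag{8}$$

For (ii), let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\theta D$. Changing measure to $\mathcal N(0,D)$ gives
$$q=e^{-R/2}\,\mathbb E[e^{-X/2}\mathbf 1_{X>0}],\qquad R=\sum_i[\omega_i-\ln(1+\omega_i)]\ge\frac{\varsigma^2}{2(1+\omega_1)}.$$
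If $\omega_1\le1$, then $\varsigma\le2\sqrt R$, and (8) finishes the proof.

If $\omega_1>1$, then $\omega_1\le4R$ and $\varsigma/\omega_1\le2\sqrt R$. With probability at least $1/120$, the terms of $X$ with $i\ge2$ have their sum in $[-16\varsigma,0]$. Given such a sum, $0<X\le1$ holds when $\xi_1^2$ lies in a certain interval of length $1/\omega_1$ contained in $[1,2+32\sqrt R]$. By the formula for the $\chi_1^2$ density, this interval has probability at least $e^{-O(\sqrt{R+1})}$. ∎

For the next two lemmas, let $\Sigma=\operatorname{diag}(\nu_i)\succeq\widehat\Sigma\succ0$ and $J\succeq0$. Put
$$B=\widehat\Sigma^{-1}-\Sigma^{-1},\qquad\widehat C=(\widehat\Sigma^{-1}+J)^{-1},\qquad C=(\Sigma^{-1}+J)^{-1},$$
and $g_i(\Sigma)=(\nu_i-\lambda_i)^2/\nu_i$. Define
$$q(J,\Sigma)=\mathbb P(\|\mathcal N(0,C)\|>\varepsilon),$$
$$\kappa(J,\Sigma)=\ln\det(I+\Sigma J)-\ln\det(I+\widehat\Sigma J)-\operatorname{tr}B(\widehat\Sigma-\widehat C).$$
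The function $q$ is increasing in $\Sigma$. We also have $\kappa=\phi(\widehat C)-\phi(\widehat\Sigma)$, where $\phi(X)=\ln\det(I-XB)+\operatorname{tr}BX$. Since $\ln(1-t)+t$ decreases on $[0,1)$ and $\widehat C\preceq\widehat\Sigma$, it follows that $\kappa\ge0$.

**Lemma 5.** *(i) If $\Sigma'\succeq\Sigma$ is diagonal, then*
$$\kappa(J,\Sigma')-\kappa(J,\Sigma)\le\sum_i[g_i(\Sigma')-g_i(\Sigma)]J_{ii}.$$

*(ii) Let $\beta_i,\nu_i,\psi_i$ be the values given by Lemma 1(iii) for the eigenvalues $\lambda_i$ and a common pair $(\theta,\mu)$. For every $J\succeq0$ with $\theta C\prec I$,*
$$\kappa(J,\Sigma)+\ln\det(I-\theta C)\le-\sum_i\psi_i+\mu\Big(\operatorname{tr}J-\sum_i\beta_i\Big).$$

*Proof.* (i) Put $M_\Sigma=J^{1/2}(I+J^{1/2}\Sigma J^{1/2})^{-1}J^{1/2}$. Then
$$M_\Sigma\preceq M_{\widehat\Sigma}\preceq J,\qquad\widehat\Sigma-\widehat C=\widehat\Sigma M_{\widehat\Sigma}\widehat\Sigma.\tag{9}$$
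Therefore
$$\partial_{\nu_i}\kappa=(M_\Sigma)_{ii}-\frac{\lambda_i^2}{\nu_i^2}(M_{\widehat\Sigma})_{ii}\le\Big(1-\frac{\lambda_i^2}{\nu_i^2}\Big)J_{ii}=J_{ii}\,\partial_{\nu_i}g_i.$$
Integrate from $\Sigma$ to $\Sigma'$.

(ii) With $H=B+\theta I$, the left side equals
$$\ln\det(I-\widehat CH)+\operatorname{tr}B\widehat C-\phi(\widehat\Sigma).$$
This is a concave function of $\widehat C$ on $\{\widehat C\prec H^{-1}\}$, which is the region where $\theta C\prec I$. At $J_*=\operatorname{diag}(\beta_i)$ we have $\widehat C_*=\operatorname{diag}(c_i)$ and $H_{ii}=1/c_i-1/d_i$. By Lemma 1(i), the value there is $-\sum_i\psi_i$. The gradient there is
$$\operatorname{diag}(b_i-\Delta_i/c_i^2)=-\mu\widehat C_*^{-2}.$$
By concavity and (B4), the left side exceeds its value at $J_*$ by at most
$$-\mu\operatorname{tr}\big[\widehat C_*^{-2}(\widehat C-\widehat C_*)\big]\le\mu\operatorname{tr}(J-J_*).\qquad∎$$

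**Lemma 6.** *Suppose that a scheme has error probability at most $e^{-L}$ under $\mathbb P_\Sigma$, and let $J=\sum_{k\le K}a_ka_k^\intercal$. For $t>0$, with $\mathbb P_{\widehat\Sigma}$-probability at least $1-2e^{-t}$,*
$$\kappa(J,\Sigma)-2\ln q(J,\Sigma)\ge2L-\eta\max_ig_i(\Sigma)\operatorname{tr}J-4t/\eta.$$

*Proof.* Relative to the signal $0$, the likelihood of the stopped transcript is $\exp(x^\intercal\sum_ky_ka_k-x^\intercal Jx/2)$. Let $\ell_\Sigma$ be its average under $\mathcal N(0,\Sigma)$. The posteriors under $\widehat\Sigma$ and $\Sigma$ are Gaussian, with covariances $\widehat C$ and $C$. Let $m$ be the mean of the former. With $h\sim\mathcal N(0,\widehat C)$,
$$\ell_\Sigma/\ell_{\widehat\Sigma}=\det(I-\widehat\Sigma B)^{1/2}\,\mathbb E_he^{(m+h)^\intercal B(m+h)/2}.$$
The symmetry of $h$ and the inequality $\cosh\ge1$ give
$$2\ln(\ell_\Sigma/\ell_{\widehat\Sigma})\ge\ln\det(I-\widehat\Sigma B)-\ln\det(I-\widehat CB)+m^\intercal Bm.\tag{10}$$
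This calculation does not use the sign of $B$.

By (B1), $\mathbb E_{\widehat\Sigma}[q\,\ell_\Sigma/\ell_{\widehat\Sigma}]\le e^{-L}$. By Markov's inequality and (10), outside an event of probability $e^{-t}$,
$$\kappa-2\ln q\ge2L-2t+m^\intercal Bm-\operatorname{tr}B(\widehat\Sigma-\widehat C).\tag{11}$$

Next apply (10) to the covariance $(\widehat\Sigma^{-1}+\eta B)^{-1}$, whose likelihood ratio has mean one. Outside a second event of probability $e^{-t}$,
$$\begin{aligned}\eta\,m^\intercal Bm+2t&\ge\ln\det(I+\eta\widehat\Sigma B)-\ln\det(I+\eta\widehat CB)\\&\ge\sum_i\frac{\eta B_{ii}}{1+\eta\lambda_iB_{ii}}(\widehat\Sigma-\widehat C)_{ii}\\&\ge\eta\operatorname{tr}B(\widehat\Sigma-\widehat C)-\eta^2\sum_i\lambda_i^3B_{ii}^2J_{ii}.\end{aligned}$$
The second line uses concavity, and the third uses (9). Since $\lambda_i^3B_{ii}^2\le g_i(\Sigma)$ and $\eta\le1$, substitution into (11) proves the lemma. ∎

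### Proof of Theorem 1(a)

Choose $L_*$ so that $\eta\le1/300$. Then $L_r\le\frac432^rL$. By Lemma 2, $V\le3n(n+L)/\varepsilon^2$, so round $0$ is always performed. Round $r$ costs $(1+\eta)V(L_r)\le(1+\eta)(L_r/L)V$. Summing this geometric series and adding the final step gives $P\le4P_\infty$.

*Robustness.* Regard the noise for all rounds as drawn in advance. If the test in round $r$ passes while $\|x-m\|>\varepsilon$, then the constraint in (2) gives
$$\theta\|x-m\|^2-U\ge\sum_i\ln(1+\rho_i\lambda_i\beta_i)+2(L+r+2).$$
By Lemma 3 and Markov's inequality, this has $\mathbb P_x$-probability at most $e^{-L-r-2}$. The final step errs only if a chi-squared variable with $n$ degrees of freedom exceeds $4(n+L)$. This has probability at most $2^{n/2}e^{-n-L}$. The sum of all these probabilities is less than $e^{-L}$.

*Expected power.* Let $\delta=1/V$, and consider a round $r$ permitted by the loop condition. Since $n\theta\le V(L_r)\le(L_r/L)V\le P_\infty$ and $V\ge2nL/\varepsilon^2$,
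$$n\delta\theta\le\tfrac432^r,\qquad\delta\theta\le2/L+2/n\le3.$$

We first bound $\mathbb E_\Sigma e^{\eta T/2}$. Gaussian integration shows that $\mathbb E_xe^{\eta T/2}$ is a constant times the exponential of a diagonal quadratic form in $x$. The form is nonnegative by Jensen's inequality, because the coefficient of $x_i^2$ in $\mathbb E_xT$ is $\rho_i\beta_i(2-u_i)/v_i\ge0$. So $\mathbb E_xe^{\eta T/2}$ is convex in $x$, and it suffices to treat $\Sigma=\widehat\Sigma+\delta I$.

Applying (B2) to the pairs $(z_i,2x_i-m_i)$ gives $\mathbb Ee^{\eta T/2}=\prod_i(1-t_i)^{-1/2}$, where
$$\begin{aligned}t_i&=\eta\rho_i\Big[u_i+\frac{\delta\beta_i(2-u_i)}{v_i}\Big]+\frac{\eta^2\rho_i^2(\lambda_i+\delta)\beta_i}{v_i^2}\\&\le\eta\rho_iu_i+\eta^2\rho_i^2u_i+3\eta\delta\theta.\end{aligned}$$
Thus $t_i\le1/2$ and $t_i^2\le8\eta^2\rho_i^2u_i+\eta\delta\theta$. Put $\bar T=\sum_i\rho_iu_i$. Using $-\ln(1-t_i)\le t_i+t_i^2$ and Lemma 2(iii), we obtain
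$$\ln\mathbb E_\Sigma e^{\eta(T-\bar T)/2}\le9\eta^2L_r+2\eta n\delta\theta\le13\cdot2^r\ln L.\tag{12}$$
We also have $\mathbb E_\Sigma\|f\|^2\le\sum_i\beta_i(1+\delta\theta)\le4V(L_r)$.

Let $S=33\cdot2^r\eta L$. The threshold in step 5 is at least $\bar T+3S$. By (7), $U\le T+w_0^2+2\|f\|^2/\beta_0$. So the test fails only if one of $T-\bar T$, $w_0^2$ and $2\|f\|^2/\beta_0$ exceeds $S$. By (12) and (B3), this has probability at most $4L^{-2^r}$.

Round $r\ge1$, or the final step in its place, is therefore reached with probability at most $4L^{-2^{r-1}}$. In either case it costs at most $(1+\eta)(L_r/L)V$. Hence
$$\mathbb E_\Sigma[P]\le(1+\eta)(1+100\eta)V\Big(1+4\sum_{r\ge1}2^rL^{-2^{r-1}}\Big)\le(1+A\eta)V.\qquad∎$$

### Proof of Theorem 1(b)

Assume first that $\widehat\Sigma\succ0$. Take $A_1\ge2\ln60$ and $A_2=A_1+7$. Put $L'=(1-A_2\eta)L$, which is positive if $L_*$ is large enough, and let $W=V(L')$. Lemma 2(i) gives $W\ge(1-A_2\eta)V$. Since $P=\operatorname{tr}J$, it suffices to prove
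$$\mathbb P_{\widehat\Sigma}\big(\operatorname{tr}J\le(1-\eta)W\big)\le1/L.\tag{13}$$

*Step 1: a curve of covariance matrices.* By Lemma 1(iii), for each $\mu>0$ there is a unique $\theta(\mu)$ with $\sum_i\beta_i(\theta(\mu),\mu)=W$. Let $\Sigma_\mu=\operatorname{diag}(\nu_i)$ be the corresponding matrix. Implicit differentiation gives $0\le\theta'(\mu)\le\theta/\mu$. The bounds on $g$ in Lemma 1 then give
$$\Big|\frac{\mathrm d}{\mathrm d\mu}g_i(\Sigma_\mu)\Big|\le1,\qquad g_i(\Sigma_\mu)\le\mu.\tag{14}$$
In particular, $\Sigma_\mu\to\Sigma_0:=\widehat\Sigma$ as $\mu\to0$. Also $\theta(\mu)\to0$, because $\theta c_i^2\le\mu$ and $c_i\ge(W+1/\lambda_i)^{-1}$.

*Step 2: choosing a point of the curve for each design.* Fix any $J\succeq0$ with $\operatorname{tr}J\le(1-\eta)W$. We claim that some $\mu\in[0,2L/(\eta W)]$ satisfies
$$\kappa(J,\Sigma_\mu)-2\ln q(J,\Sigma_\mu)\le2L'-\eta\mu W+A_1\sqrt{2L+1}.\tag{15}$$
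If $\operatorname{tr}\widehat C\ge\varepsilon^2$, take $\mu=0$ and use Lemma 4(i).

Otherwise, let $D_\mu=(\Sigma_\mu^{-1}+J-\theta(\mu)I)^{-1}$. Set $\operatorname{tr}D_\mu=\infty$ when the matrix being inverted is not positive definite. Then $\mu\mapsto\operatorname{tr}D_\mu$ is continuous into $(0,\infty]$ and starts below $\varepsilon^2$. Whenever $\operatorname{tr}D_\mu\le\varepsilon^2$,
$$R_\mu:=\theta\varepsilon^2+\ln\det(I-\theta C)\ge\theta\operatorname{tr}D_\mu-\ln\det(I+\theta D_\mu)\ge0.$$
For such $\mu$, Lemma 5(ii) and Lemma 2(ii) give
$$0\le\kappa(J,\Sigma_\mu)+R_\mu\le2L'-\eta\mu W.$$
Hence $\operatorname{tr}D_\mu$ must reach $\varepsilon^2$ at some $\mu\le2L'/(\eta W)$. At that point $R_\mu\le2L$, and Lemma 4(ii) gives (15).

*Step 3: a finite cover.* Let $N=\lceil2L/\eta\rceil$. For $k=1,\dots,N$, let $\Sigma^{(k)}$ be the entrywise maximum of $\Sigma_\mu$ over $\mu\in[(k-1)/W,\,k/W]$. These matrices do not depend on $J$. For $\mu$ in the $k$th interval, (14) gives
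$$g_i(\Sigma^{(k)})\le g_i(\Sigma_\mu)+1/W\le\mu+1/W.$$
Take $\mu$ from Step 2 and the corresponding $k$. By Lemma 5(i) and the monotonicity of $q$,
$$\kappa(J,\Sigma^{(k)})-2\ln q(J,\Sigma^{(k)})\le2L'-\eta\mu W+2+A_1\sqrt{2L+1}.\tag{16}$$

Apply Lemma 6 to every $\Sigma^{(k)}$ with $t=3\ln L$. All $N$ conclusions hold outside an event of probability $2NL^{-3}\le1/L$. Suppose that they hold and that the realized $J$ has $\operatorname{tr}J\le(1-\eta)W$. Then the left side of (16) is at least $2L-\eta\mu W-1-12\eta L$. Consequently
$$2A_2\eta L\le12\eta L+3+A_1\sqrt{2L+1}.$$
This is false, because $\eta L=\sqrt{L\ln L}\ge\sqrt{2L+1}\ge3$. So (13) holds.

*Singular models.* If $\widehat\Sigma$ is singular, apply the result to $\widehat\Sigma+tI$ and let $t\downarrow0$. Fix $W'<(1-A\eta)V$. By the lower semicontinuity of $V$, we have $\mathbb P_{\widehat\Sigma+tI}(P\le W')\le1/L$ for small $t$. The likelihoods $\ell_{\widehat\Sigma+tI}$ converge pointwise to $\ell_{\widehat\Sigma}$, so Fatou's lemma gives the same bound at $t=0$. Finally let $W'\uparrow(1-A\eta)V$. ∎

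### Proof of Corollary 1

(i) The upper bound was proved in Lemma 2. For the lower bound, take a minimizer and write $\beta_i+1/\lambda_i=\theta(1/2+1/t_i)$ for $i\le s$, where $0<t_i<2$. By (6),
$$\psi_i\ge\ln\frac{1+t_i/2}{1-t_i/2}\ge t_i.$$
The constraints in (2) and Cauchy–Schwarz now give
$$\varepsilon^2\Big(V+\sum_{i\le s}\frac1{\lambda_i}\Big)\ge\Big(2L+\sum_{i\le s}t_i\Big)\Big(n-\frac s2+\sum_{i\le s}\frac1{t_i}\Big)\ge\big(\sqrt{(2n-s)L}+s\big)^2.$$

(ii) Write $\lambda=\varepsilon^2/n$. Since $\psi$ is convex in $\beta$, some minimizer has all $\beta_i$ equal, say to $t/\lambda$. Lemma 2(iii) gives $d=\lambda$. Hence $\Delta=\lambda t/(1+t)$ and $\rho=t/(1+2t)$. By (5),
$$\frac{2L}n=\frac{t^2}{1+t}-\ln\Big(1+\frac{t^2}{1+2t}\Big).$$
The right side is at least $t^3/[(1+t)(1+2t)]$, so $t\to0$. It equals $t^3+O(t^4)$, so $t\sim(2L/n)^{1/3}$. Finally, $V=n^2t/\varepsilon^2$.

In both cases Theorem 1 transfers the asymptotics of $V$ to $P_{\rm robust}$. ∎

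### Proof of Theorem 2

The first claim follows from Lemma 2 and Theorem 1. For the second, fix $\zeta\in(0,1)$ and put
$$W=(1-\zeta)\frac{2nL}{\tau\varepsilon^2},\qquad n'=n-s,\qquad\frac1\nu=\frac{n'}{\varepsilon^2}-\frac W{n'}.$$
The assumptions imply $\nu\sim\varepsilon^2/n$.

Write $x=x'+x''$, where $x'\sim\mathcal N(0,\widehat\Sigma)$ and $x''\in\ker\widehat\Sigma$. Under the law $\mathbb Q_0$, let $x''=0$. Under $\mathbb Q_1$, let $x''\sim\mathcal N(0,\nu I_{n'})$ be independent of $x'$. Reveal $x'$ and the seed. Conditionally on them, the measurement vectors are deterministic.

Let $J_k$ be the compression of $\sum_{j\le k}a_ja_j^\intercal$ to $\ker\widehat\Sigma$. Let $Z_k$ be the likelihood ratio of $\mathbb Q_1$ to $\mathbb Q_0$ after $k$ outcomes. Call $k$ *admissible* if the first $k$ vectors have total power at most $W$.

If $t_i$ are the eigenvalues of $\nu J_k$, then under $\mathbb Q_0$,
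$$Z_k=\prod_i(1+t_i)^{-1/2}\exp\frac{t_i\xi_i^2}{2(1+t_i)}$$
with independent standard normal $\xi_i$. For $\gamma>0$ and admissible $k$, it follows that
$$\ln\mathbb EZ_k^{-\gamma}=\frac12\sum_i\Big[\gamma\ln(1+t_i)-\ln\Big(1+\frac{\gamma t_i}{1+t_i}\Big)\Big]\le\frac{(\gamma\tau+\gamma^2)\nu W}2.$$
The process $Z_k^{-\gamma}$ is a $\mathbb Q_0$-submartingale, and $\tau\nu W/2\sim(1-\zeta)L$. Fix $\gamma$ sufficiently small in terms of $\zeta$. Doob's inequality shows that, with $\mathbb Q_0$-probability $1-o(1)$, we have $Z_k\ge e^{-(1-\zeta/2)L}$ for all admissible $k$.

On the event $\{P\le W\}$, the $\mathbb Q_1$-posterior covariance of $x''$ has trace
$$\operatorname{tr}(\nu^{-1}I+J_K)^{-1}\ge\frac{n'}{1/\nu+W/n'}=\varepsilon^2.$$
By (B1) and Lemma 4(i), the posterior probability of error is then at least $1/60$. Robustness therefore implies
$$e^{-L}\ge\frac1{60}\mathbb Q_1(P\le W)\ge\frac1{60}e^{-(1-\zeta/2)L}\big[\mathbb Q_0(P\le W)-o(1)\big].$$
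Hence $\mathbb Q_0(P\le W)\to0$, and $\mathbb E_{\widehat\Sigma}[P]\ge(1-o(1))W$. Since $\zeta$ is arbitrary, the theorem follows. ∎
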